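# Peer-to-Peer Sharing with a Malicious Majority: Approximately Sustainable Social Norms for Large Anonymous Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Social norms deter free-riding in Peer-to-Peer (P2P) networks by making the service a peer receives depend on what others report about it. Their analysis usually assumes truthful reports. Reputation systems that withstand a malicious majority are known, but they rely on the remaining peers to obey. In this paper, we handle malicious and self-interested peers together. Peers are matched uniformly at random and are anonymous during a transaction, except that malicious peers recognize each other. A trusted tracker controls connections but can verify no report. For any $h_0,\eta\in(0,1)$, we construct a social norm with two properties, which hold whenever at least a fraction $h_0$ of the peers are self-interested, however the others collude, lie and adapt. First, compliance gives every self-interested peer the efficient surplus from trading with the other self-interested peers, less $\eta$. Second, no unilateral deviation gains more than $\eta$. The discount factor must exceed a threshold that is independent of the network size, and the network must be large given the discount factor. The result covers the gift-giving game with service errors, where the guaranteed utility is optimal up to $\eta$. It also covers almost every finite two-player game with positive surplus in which each side has at least two actions, and at least as many signals as its partner has actions. For the gift-giving game we prove three limits. If half or more of the peers are malicious, no protocol with sharing is an exact equilibrium against all attacks. If the self-interested fraction is small, locally updated reputations yield no surplus in large networks. If $h_0$ and $\eta$ are small, the first property is unattainable in large networks without anonymity.

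## I. INTRODUCTION

P2P multimedia sharing depends on uploads that cost the uploader and benefit someone else. In a large network two peers rarely meet twice, so direct reciprocity cannot deter free-riding. Social norms [1][2] rely instead on indirect reciprocity: a tracker turns the peers' reports into reputations, and reputations determine who is served. Zhang and van der Schaar [3] designed such norms for multimedia sharing with service errors; see also [4][5].

In [3], reports are truthful and malicious peers merely withhold or corrupt chunks. Even so, incentives weaken as the malicious fraction grows, until sharing collapses [3, Proposition 6 and Figure 2]. Against false reports, subjective reputations are suggested but not analyzed [3, Section VI.C]. This leaves a basic question. Can any norm keep self-interested peers cooperating when no report can be verified and most of the network is hostile?

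Earlier work falls into two categories. The first seeks resistance to manipulation, for example through eigenvectors [6] or subjective network flows [7]. The closest result is due to Christiano [8]. In a favor-exchange game, his protocol gives any constant fraction of honest users nearly the total payoff they would earn by dealing only with each other, after a number of interactions per user that is independent of the population size. His model allows visible identities and more general matching, and his error bounds are much better than ours. However, honest users are assumed to obey, and he notes that the protocol is not incentive compatible for them.

The second category studies incentives in the presence of non-strategic players. Sugaya and Wolitzky show that a few players who never cooperate can destroy cooperation in anonymous populations [9]. They restore it, without a tracker, using identities and cheap talk when $(1-\delta)\log N\to0$, where $N$ is the population size and $\delta$ the discount factor [10]. The behavior of their bad types is fixed and known. Requiring incentives to survive arbitrary faulty behavior is an idea from distributed computing [11][12].

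We meet this requirement, up to an arbitrarily small error, for social norms in large networks. The result has the following features.

- *Malicious majority.* Any fixed fraction of the peers below one may collude and adapt.
- *Unverifiable reports.* The tracker observes no action, and there are no trusted peers or payments.
- *Incentives under every attack.* Obeying and reporting truthfully is nearly optimal even for a peer that knows the attack strategy.
- *Individual guarantees.* Each compliant peer is protected, at a level of patience that is independent of $N$.
- *General transactions.* The stage game need only satisfy a finite testability condition, which holds generically when there are enough signals.

To our knowledge, no earlier protocol combines the first three features. We assume a trusted tracker, uniform matching and anonymous transactions.

Several ingredients are borrowed. Review blocks are due to Radner [13], and checking a monitor through secret instructions is due to Rahman [14]. That noise makes a single player negligible goes back to [15]. Our learning step is an energy-increment argument in the style of [16], and its eigenvalue bound adapts a tensoring argument from [17]; see also [18]. The new part is a reputation scheme that keeps compliant peers together while preventing a deviator from keeping any partner that they lose.

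Section II presents the model. Section III states the main theorem and constructs the norm. Section IV gives three impossibility results. Section V discusses open directions, and Section VI concludes. Proofs are in the appendices.

## II. SYSTEM MODEL

*A. The network*

There are $N$ peers and a trusted tracker. Peers receive the names $1,\dots,N$ by a secret, uniformly random permutation, and each learns its own name. A set $H$ of peers is *reciprocative*, that is, self-interested, and we write $h=|H|/N$. The other peers are *malicious*. The tracker knows only a lower bound $h_0$ on $h$.

Time is continuous. For each ordered pair of distinct peers, requests arrive as an independent Poisson process of rate $1/N$. The first peer has role 1 (server) and the second has role 2 (client). The tracker decides whether to connect them. If it does not, both get utility 0. If it does, an instantaneous *transaction* takes place.

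A public *log* lists the times, names and roles of all past requests, together with anything else the tracker publishes. During a transaction, a peer does not learn its partner's name and cannot communicate with it outside the stage game. The exception is that malicious peers share all their information. Two of them therefore recognize each other and can jointly file any reports. An *attack* is any joint strategy of the malicious peers.

*B. The stage game*

Role $n\in\{1,2\}$ has a finite action set $A_n$ and a finite signal set $Z_n$. The tracker privately gives each side an instruction in $A_n$, and both sides then choose actions. The action pair $a$ yields expected utilities $g_1(a),g_2(a)$ and private signals with law $p(z_1,z_2\mid a)$. Each side observes only its own signal and sends the tracker a report in $Z_n$. We assume
$$v^*=\max_a\,[g_1(a)+g_2(a)]>0 .$$

In the *gift-giving game* of [3], only the server acts and only the client has a signal. Serving ($S$) costs $c>0$ and delivers a chunk worth $r$ with probability $1-\varepsilon$, where $0<\varepsilon<1$. Not serving ($NS$) costs and delivers nothing. The signal is 1 if the chunk arrives and 0 otherwise. With $\rho=(1-\varepsilon)r>c$, we have $v^*=\rho-c$.

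A *response* $\phi=(\alpha,\beta)$ for role $n$ consists of a map $\alpha:A_n\to A_n$ from instructions to actions and a map $\beta:A_n\times Z_n\to Z_n$ from instructions and signals to reports. The *faithful* response $o$ obeys and reports truthfully. A peer *complies* if it always uses $o$.

We regard all private randomization as drawn in advance. Anonymity then has the following meaning.

**(A)** At each time, the past determines the response that a peer would use in each role. A reciprocative peer uses this response against every partner. A malicious peer uses it against every partner in $H$.

*Definition 1 {Testable game}.* The stage game is testable if there is a real function $f$ of the two instructions and the two reports whose expectation, under uniformly random instructions, is zero for $(o,o)$ and positive for every other pair of responses.

**Proposition 1.** (1) The gift-giving game is testable.

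(2) If $|Z_2|\ge|A_1|\ge2$ and $|Z_1|\ge|A_2|\ge2$, then the stage game is testable for Lebesgue-almost every signal law $p$, whatever the utilities.

*Proof*: See Appendix A. ∎

A test indicates that someone misbehaved, but not who. Two malicious peers can also fake any result when they meet.

*C. Utilities and sustainability*

A *protocol* is a rule by which the tracker, using past requests and reports, connects, instructs and publishes. Let $\delta\in(0,1)$ be the discount factor and let $\nu=\ln(1/\delta)$. The utility of peer $i$ is
$$U_i=\nu\,\mathbb E\sum_{t}\delta^{t}\,(\text{utility of } i \text{ in its transaction at time } t).$$

*Definition 2 {Robust $\eta$-equilibrium}.* A protocol is a robust $\eta$-equilibrium if the following holds for every set of malicious peers with $h\ge h_0$ and every attack. When the other reciprocative peers comply, no strategy gives a reciprocative peer more than $\eta$ above its utility from complying.

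The deviation may be tailored to the attack. Utilities in this definition are evaluated before names are drawn.

## III. DESIGN OF A ROBUST SOCIAL NORM

*A. The main result*

**Theorem 1.** Let the stage game be testable, and let $h_0,\eta\in(0,1)$. There are $\delta_0<1$, $N_0$ and a social norm with the following properties for all $\delta\ge\delta_0$ and $N\ge N_0$. Parts (1) and (2) hold for every set of names $H$ with $h\ge h_0$ and every attack.

(1) If all peers in $H$ comply, then $U_i\ge hv^*-\eta$ for every $i\in H$.

(2) If one peer $i'\in H$ uses an arbitrary strategy and the others comply, then $U_{i'}\le U_i+\eta$ for every $i\in H$.

(3) There is $N_1$, depending only on $\delta,\eta,h_0$ and the game, such that the norm is a robust $\eta$-equilibrium for all $N\ge N_1$.

*Proof*: See Appendix C. ∎

In the gift-giving game, the level $hv^*$ cannot be improved. If malicious peers never serve, surplus arises only from requests within $H$, so no protocol gives the peers in $H$ an average utility above $h(\rho-c)$. Against this attack, a tracker that knew $H$ and could verify every report would gain at most $\eta$ over our norm.

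*B. Scoring a transaction*

Fix a full-support distribution $\mu$ on instruction pairs such that $v=\mathbb E_\mu[g_1+g_2]$ is positive and at least $v^*-\eta/2$. The tracker draws instructions $a$ from $\mu$ and receives reports $\hat z$. It then publishes a random *score* $\xi\in\{-1,1\}$ with mean $\gamma f(a,\hat z)/\mu(a)$. The constant $\gamma>0$ is small enough that this mean always lies in $[-1/2,1/2]$. Instructions and reports are not published.

Let $\Delta(\phi_1,\phi_2)$ be the expected score under a pair of responses, and let $u_n(\phi_1,\phi_2)$ be the expected utility of role $n$. By Definition 1, $\Delta(o,o)=0$ and $\Delta>0$ elsewhere. There are finitely many responses, so some $\Lambda\ge1$ satisfies, for all $\phi_1,\phi_2$ and $n$,
$$|u_n(\phi_1,\phi_2)-u_n(o,o)|\le\Lambda\,\Delta(\phi_1,\phi_2), \tag{1}$$
$$\max\{\Delta(o,\phi_2),\Delta(\phi_1,o)\}\le\Lambda\,\Delta(\phi_1,\phi_2). \tag{2}$$

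*C. The social norm*

Let $R$ be a large integer, and set
$$s=h_0/3,\qquad L=\lceil s^{-2}\rceil,\qquad m=R^{12},\qquad w=R^{-2},\qquad \lambda=R^{-3/4},\qquad N_0=m^4 .$$
Time is divided into *blocks* of $R$ *rounds*, each round of length $m$. The norm restarts in every block.

In round $k$ the tracker holds:

- disjoint *classes* of at least $sN$ peers each;
- a set of *links*, which are unordered pairs of classes, possibly of a class with itself;
- a subspace $V_k\subseteq\mathbb R^N$.

There are at most $L$ links. A peer's class is its reputation, and a peer in no class is *inactive*. In round 1, all peers form one class linked to itself, and $V_1=\{0\}$.

The *social strategy* connects two peers exactly when their classes are linked.

The *reputation scheme* uses the symmetric matrix $D_k$ whose $(j,l)$ entry is $1/m$ times the total score of the transactions between $j$ and $l$ in round $k$. The *dispute rate* between two classes is
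$$d_k(C,C')=\frac{N}{|C||C'|}\,\mathbf 1_C^{\top}D_k\mathbf 1_{C'} .$$
At the end of each round, the tracker performs three steps with fresh randomness and publishes the draws and the results.

**Step 1 (cut).** Draw $\omega$ uniformly from $(0,1)$. For $l=0,\dots,L$, let $\theta_l=(\omega/\lambda)(2\Lambda)^{-l}$. At least one of the $L+1$ disjoint intervals $(\theta_l/(2\Lambda),\theta_l]$ contains the dispute rate of no link. Let $\theta$ be the upper end of the first such interval. Remove every link whose dispute rate exceeds $\theta$.

**Step 2 (split).** The *juries* are the indicator vectors of the classes, together with an orthogonal basis of $V_k$ whose vectors have norm $\sqrt N$. For each jury $y$, draw $\zeta_y$ uniformly from $[0,1)$ and give peer $j$ the grade $\lfloor (D_ky)_j/w+\zeta_y\rfloor$. Split each class into parts on which all grades agree. Parts smaller than $sN$ become inactive, and the others are the new classes. Two new classes are linked exactly when their parents are still linked.

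**Step 3 (learn).** Call a peer *busy* if it had more than $4m$ requests in the round. Let $\tilde D_k$ be $D_k$ with the rows and columns of busy peers set to zero. Obtain $V_{k+1}$ by adding to $V_k$ the span of $R$ orthonormal eigenvectors of $\tilde D_k$ with the largest absolute eigenvalues.

Reputations here are subjective, since a class can be acceptable to one class and not to another. The tracker never decides who is telling the truth.

*D. Analysis of the norm*

Lemmas 1–5 concern a single block, conditional on any earlier history, and hold under every attack. Constants in $O(\cdot)$ depend only on the game, $\mu$ and $h_0$.

Let $\Pi_k$ be the orthogonal projection onto $V_k$. Let $C_k(i)$ be the class of $i$, and let $\Gamma_k(i)$ be the union of the classes linked to it. Both are empty if $i$ is inactive. The *access* of $i$ is
$$\ell_i=\frac1{RN}\sum_{k=1}^R|\Gamma_k(i)| .$$

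The ideal jury is the indicator of the compliant peers, which the tracker does not know. The first lemma shows that $V_k$ substitutes for it in most rounds, even if the attack keeps changing.

**Lemma 1.** For every fixed $z$ with $\|z\|_2^2\le N$,
$$\mathbb E\sum_k\|D_k(I-\Pi_k)z\|_1=O(N\sqrt R).$$

The next two lemmas show that a peer's disputes resemble those of its class, and that its utility is determined by its access.

**Lemma 2.** For every peer $i$, summing over the rounds in which it is active and the classes of those rounds,
$$\mathbb E\sum_k\sum_C\Big|\frac{|C|}N\,d_k(C_k(i),C)-(D_k\mathbf 1_C)_i\Big|=O(1).$$

**Lemma 3.** Whatever strategy a peer $i\in H$ uses, its expected undiscounted utility per unit time in the block is $v\,\mathbb E\ell_i+O(R^{-1/4})$.

It remains to bound the access of compliant peers from below, and that of a deviator from above.

**Lemma 4.** Let $F\subseteq H$ be a set of at least $2sN$ compliant peers, and let $i\in F$. Then $i$ becomes inactive with probability $O(1/R)$, and $\mathbb E\ell_i\ge|F|/N-O(R^{-1/4})$.

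**Lemma 5.** Suppose all peers in $H$ except $i'$ comply, and let $i\in H\setminus\{i'\}$. With probability $1-O(R^{-3/4})$, we have $\Gamma_k(i')\subseteq\Gamma_k(i)$ in every round.

Lemma 5 is the reason for the empty interval in Step 1. A deviator might imitate the malicious majority in order to stay linked with it, and the majority might later reward it. By (2), however, deviating reduces a peer's expected disputes with a class by at most the factor $\Lambda$. The empty interval spans a larger factor, so the deviator's link is almost always cut together with that of a compliant peer.

Finally, malicious peers could reward a deviation by treating everyone better afterwards. In a large network they cannot detect that it occurred.

**Lemma 6.** Fix $t_0$. Compare the law of the log up to time $t_0$ when all peers in $H$ comply with its law when a uniformly random name in $H$ deviates. The total variation distance tends to 0 as $N\to\infty$, uniformly over sets $H$ with $h\ge h_0$, attacks and deviations.

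*Proofs of Lemmas 1–6*: See Appendix B. ∎

## IV. LIMITS OF PROTOCOL DESIGN WITH MALICIOUS PEERS

This section concerns the gift-giving game. We first show that the equilibrium in Theorem 1 has to be approximate.

**Proposition 2.** Suppose at least half of the peers, but not all, are malicious. Take any protocol that instructs $S$ with positive probability when everyone complies. There is an attack against which compliance is not a best response.

*Proof*: See Appendix D. ∎

Next we show why the tracker needs a global computation. Call a protocol *local* if it has the following form. Each peer carries a label, and the initial labels are independent and identically distributed. At each request, the connection and the instruction depend only on the time, the two labels and fresh randomness. The two new labels may depend also on the instruction and the report. The label set is arbitrary and the rule may depend on $N$. The reputation rules of [3][4] are of this kind.

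**Proposition 3.** Fix $\delta$ and $h\in(0,1/2]$, and let each peer be reciprocative independently with probability $h$. There is an attack such that, under every local protocol with $H$ complying,
$$\frac1{hN}\,\mathbb E\sum_{i\in H}U_i\le\max\{h\rho-c,0\}+o(1)\qquad(N\to\infty).$$

*Proof*: See Appendix D. ∎

A local norm thus does no better than serving everybody or serving nobody. For example, take $r=1$, $\varepsilon=0.1$, $c=0.5$ and $h=1/2$. Local norms give at most $o(1)$, whereas Theorem 1 gives $0.2-\eta$.

Lastly, anonymity is usually seen as an obstacle to cooperation. Here it is necessary for protecting individual peers.

**Proposition 4.** Suppose malicious peers see their partners' names before responding. Fix $\delta$, $h_0<c/(2\rho)$ and $\eta<c(\rho-c)/(4\rho)$. For all large even $N$, no protocol satisfies part (1) of Theorem 1.

*Proof*: See Appendix D. ∎

## V. POSSIBLE EXTENSIONS AND FUTURE RESEARCH

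*A. Practical parameters*

Theorem 1 is an existence result. The block length and network size in its proof are far too large for deployment, and their optimal orders are open. Proposition 2 also leaves open whether an exact equilibrium is possible against a malicious minority.

*B. Richer networks*

We assume a fixed population and do not model the redirection of rejected requests in [3]. Turnover, non-uniform interests and joint deviations by reciprocative peers remain to be studied.

## VI. CONCLUSIONS

We constructed a social norm for large networks of patient peers with uniform anonymous matching and a trusted tracker. In every testable game, it preserves almost all the surplus among reciprocative peers and makes compliance almost optimal, against any fixed malicious fraction below one and without verifying any report. In this setting, the collapse of sharing under attack is a limitation of locally updated reputations, and a suitable subjective reputation scheme avoids it.

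## APPENDIX A

PROOF OF PROPOSITION 1

(1) Let $f(S,\hat z)=1-\varepsilon-\hat z$ and $f(NS,\hat z)=2\hat z$. Let $p_S$ and $p_{NS}$ be the probabilities of report 1 under the two instructions. Then $2\,\mathbb Ef=1-\varepsilon-p_S+2p_{NS}$.

The faithful pair has $(p_S,p_{NS})=(1-\varepsilon,0)$, which gives 0. A constant action or a constant report has $p_S=p_{NS}$, which gives a positive value. Reversing the report, the action, or both yields $(\varepsilon,1)$, $(0,1-\varepsilon)$ or $(1,\varepsilon)$. The corresponding values $3-2\varepsilon$, $3(1-\varepsilon)$ and $\varepsilon$ are positive.

(2) Let $Q_{a,b}$ be the law of $z_2$ under the actions $(a,b)$. For almost every $p$, the following conditions hold, as do their counterparts for $z_1$:

- (G1) The numbers $Q_{a,b}(z)$ are positive and distinct.
- (G2) For $a\ne a'$, the ratios $Q_{a,b}(z)/Q_{a',b}(z)$ are distinct across $z$.
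- (G3) The squared Hellinger distances between $Q_{a,b}$ and $Q_{a',b}$, for $a\ne a'$, are distinct across $(b,\{a,a'\})$.
- (G4) For each $b$, the vectors $Q_{a,b}$, $a\in A_1$, are linearly independent.

Indeed, among strictly positive $p$, these conditions fail only on finitely many zero sets of nonzero analytic functions.

Each pair of responses induces a conditional law of reports given instructions. By the separating hyperplane theorem, $f$ exists unless the faithful law is a mixture of the laws of the other pairs. It therefore suffices to show that any random pair $((\alpha_1,\beta_1),(\alpha_2,\beta_2))$ that reproduces the faithful law is almost surely faithful.

*Claim.* Fix $b$ and $a\ne a'$. Suppose the distance between $Q_{\alpha_1(a),\alpha_2(b)}$ and $Q_{\alpha_1(a'),\alpha_2(b)}$ is almost surely at most that between $Q_{a,b}$ and $Q_{a',b}$. Then almost surely $\alpha_2(b)=b$ and $\beta_2(b,\cdot)$ is the identity.

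Squared Hellinger distance is jointly convex, and applying $\beta_2(b,\cdot)$ cannot increase it. Since the mixture reproduces $Q_{a,b}$ and $Q_{a',b}$, almost surely no distance is lost. By (G3), $\alpha_2(b)=b$ and $\alpha_1$ maps $\{a,a'\}$ onto itself. By (G2), merging two signals would strictly reduce the distance, so $\beta_2(b,\cdot)$ is a permutation. The two report laws thus rearrange the entries of $(Q_{a,b},Q_{a',b})$. By strict convexity of the squared Euclidean norm, a vector is an average of its rearrangements only if they all equal it. Now (G1) proves the claim.

Apply the claim to the $(b,\{a,a'\})$ of largest distance. For this $b$ we obtain $Q_{a'',b}=\mathbb E\,Q_{\alpha_1(a''),b}$ for every $a''$, so $\alpha_1$ is the identity by (G4). Symmetrically, $\alpha_2$ is the identity. The claim now applies to every $b$, so $\beta_2$ is truthful. Symmetrically, so is $\beta_1$. ∎

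## APPENDIX B

PRELIMINARY BOUNDS

Let $n_j^k$ be the number of requests involving $j$ in round $k$, divided by $m$. It bounds the absolute row sum and column sum of $D_k$ at $j$. The variable $mn_j^k$ is Poisson with mean at most $2m$. Hence $\mathbb E(n^k_j)^2\le6$ and
$$\mathbb E\sum_k(n_j^k-3)^+\le\sum_k\operatorname{Var}(n_j^k)\le 2R/m\le1. \tag{3}$$
Consequently, for arbitrary events $E_k$,
$$\mathbb E\sum_kn_j^k\mathbf 1_{E_k}\le1+3\sum_k\mathbb P(E_k). \tag{4}$$

Let $K=2(2\Lambda)^L$. Given the history before Step 1, any links $e,e'$ satisfy
$$\min\{1,\lambda d_k(e)^+\}\le\mathbb P(e\text{ is cut})\le K\lambda\,d_k(e)^+, \tag{5}$$
$$\mathbb P(e\text{ is cut and }e'\text{ is kept})\le K\lambda\,\big(d_k(e)-\Lambda d_k(e')\big)^+. \tag{6}$$
Inequality (5) follows from $2\omega/(K\lambda)\le\theta\le\omega/\lambda$. For (6), a kept link has rate at most $\theta/(2\Lambda)$, so the event implies $d_k(e)-\Lambda d_k(e')>\theta/2\ge\omega/(K\lambda)$.

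We use one external result [19, Theorem 2.1]. Let $\mathsf A$ be the adjacency matrix of the random graph $G(N,q)$, and let $d=Nq$. With probability at least $1-1/N$, the following holds. If the edges at any set of at most $10N/d$ vertices are deleted, leaving adjacency matrix $\mathsf A'$ and maximal degree $d'$, then the operator norm of $\mathsf A'-\mathbb E\mathsf A$ is $O(\sqrt d+\sqrt{d'})$.

PROOF OF LEMMA 1

Let $\chi_k$ be the smallest absolute eigenvalue selected in Step 3. We first show that $\mathbb E\chi_k=O(R^{-1/2})$.

The pairs with a request in round $k$ form a graph $G(N,q)$ with $Nq\le2m$. A Poisson variable with mean at most $2m$ reaches $4m$ with probability at most $e^{-m/2}$. Since $N\ge m^4$, the following all hold with probability $1-O(1/m)$:

- at most $5N/m$ peers are busy;
- no pair has three or more requests;
- the conclusion of [19] applies.

Outside this event we use $\chi_k\le\|\tilde D_k\|\le4$. On it, delete the edges at busy peers and put $B=2\mathsf A'/m$. Then $|\tilde D_k|\le B$ entrywise, and
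$$B=\frac bN\mathbf 1\mathbf 1^\top+E,\qquad 0\le b\le4,\qquad\|E\|=O(m^{-1/2}).$$

Let $x_j\in\mathbb R^R$ list the $j$-th coordinates of the selected eigenvectors. Let $x_j'$ be the same vector with each coordinate multiplied by the sign $\pm1$ of its eigenvalue. Put $\pi_j=\|x_j\|^2$ and $S_{jl}=\langle x_j,x'_l\rangle$. Then $S$ is symmetric, $\sum_j\pi_j=R$ and $\sum_lS_{jl}^2=\pi_j$. Omitting indices with $\pi_j=0$, define
$$J_{jl}=\frac{S_{jl}^2}{\sqrt{\pi_j\pi_l}}=\Big\langle\frac{x_j\otimes x_j}{\|x_j\|},\frac{x'_l\otimes x'_l}{\|x'_l\|}\Big\rangle .$$
The first expression gives $\sum J_{jl}\le\frac12\sum S_{jl}^2(1/\pi_j+1/\pi_l)\le N$. The second writes $J$ as a product of two matrices of Frobenius norm $\sqrt R$, so $|\sum E_{jl}J_{jl}|\le R\|E\|$.

Now $R\chi_k\le\sum(\tilde D_k)_{jl}S_{jl}\le\sum B_{jl}|S_{jl}|$. By the Cauchy–Schwarz inequality,
$$R^2\chi_k^2\le\Big(\sum B_{jl}\sqrt{\pi_j\pi_l}\Big)\Big(\sum B_{jl}J_{jl}\Big)\le R\|B\|\,(4+R\|E\|)=O(R).$$
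This proves the bound on $\mathbb E\chi_k$.

Let $\hat n_j^k=n_j^k$ if $j$ or one of its request partners is busy, and $\hat n_j^k=0$ otherwise. The first case has probability at most $(2m+1)e^{-m/2}$. Since $\mathbb E(n_j^k)^4=O(1)$, we get $\mathbb E(\hat n^k_j)^2=O(1/m)$.

Write $(I-\Pi_k)z=(\Pi_{k+1}-\Pi_k)z+(I-\Pi_{k+1})z$. The last vector has norm at most $\sqrt N$ and is orthogonal to the selected eigenvectors. Applying $\tilde D_k$ and $D_k-\tilde D_k$ to it separately gives
$$\|D_k(I-\Pi_k)z\|_1\le\|n^k\|_2\,\|(\Pi_{k+1}-\Pi_k)z\|_2+N\chi_k+\sqrt N\,\|\hat n^k\|_2 .$$
The spaces $V_k$ are nested, so $\sum_k\|(\Pi_{k+1}-\Pi_k)z\|_2^2\le N$. By Cauchy–Schwarz, the first terms have expected sum at most $N\sqrt{6R}$. The second terms contribute $O(N\sqrt R)$ and the third $O(NR/\sqrt m)$. ∎

PROOF OF LEMMA 2

The expression inside the absolute value is the average, over $j\in C_k(i)$, of $(D_k\mathbf 1_C)_j-(D_k\mathbf 1_C)_i$.

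If $j\in C_{k+1}(i)$, then $j$ and $i$ have equal grades, so this difference is at most $w$ in absolute value. Such peers contribute at most $Rw/s$ in total.

For any other $j$, the absolute differences sum over $C$ to at most $n_i^k+n_j^k$. Each $j$ belongs to $C_k(i)\setminus C_{k+1}(i)$ for at most one $k$. By (4) and $|C_k(i)|\ge sN$, these peers contribute at most $8/s$ in expectation. ∎

PROOF OF LEMMA 3

Peer $i$ meets each other member of $\Gamma_k(i)$ at rate $1/N$ in each role, and $u_1(o,o)+u_2(o,o)=v$. Apply (A) and (1) to each transaction. The expected utility per unit time then differs from $v\,\mathbb E\ell_i$ by at most
$$\frac vN+\frac\Lambda R\,\mathbb E\sum_k(D_k\mathbf 1)_i . \tag{7}$$

Write $d_k^{ij}=d_k(C_k(i),C_k(j))$ if the two classes are linked, and $d_k^{ij}=0$ otherwise. By Lemma 2,
$$\mathbb E\sum_k(D_k\mathbf 1)_i\le O(1)+\frac1N\sum_j\mathbb E\sum_k(d_k^{ij})^+ .$$
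Links are never restored within a block, so the link between the classes of $i$ and $j$ is cut at most once. By (5),
$$\mathbb E\sum_k\min\{1/\lambda,(d^{ij}_k)^+\}\le1/\lambda .$$
Moreover $d_k^{ij}\le s^{-2}N^{-1}\sum_ln_l^k$, and $1/\lambda\ge3s^{-2}$ for large $R$. Hence (3) gives $\mathbb E\sum_k(d_k^{ij}-1/\lambda)^+\le s^{-2}$. Thus (7) is $O(1/(\lambda R))=O(R^{-1/4})$. ∎

PROOF OF LEMMA 4

*Compliant peers stay together.* Suppose $j\in F\setminus\{i\}$ starts round $k$ in the class of $i$. By (A), each third peer's transactions with $i$ and with $j$ have the same rate and the same conditional mean score. Transactions between $i$ and $j$ have mean score zero.

Every jury $y$ is fixed before the round and has $\|y\|_2^2\le N$. Therefore $(D_ky)_i-(D_ky)_j$ is the final value of a mean-zero martingale, with variance at most
$$\frac1m\Big[\frac4N\|y\|_2^2+\frac2N(y_i-y_j)^2\Big]\le\frac8m .$$
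The two grades thus differ with probability at most $\sqrt{8/m}/w=O(R^{-4})$. There are at most $R^2+1/s$ juries in each round.

Let $F^*$ consist of those $j\in F$ that never receive a different grade from $i$ while sharing its class. The union bound gives $\mathbb E|F\setminus F^*|=O(N/R)$. By Markov's inequality, the event $\mathcal G=\{|F^*|\ge sN\}$ has probability $1-O(1/R)$. On $\mathcal G$, induction gives $F^*\subseteq C_k(i)$ for all $k\le R+1$. This proves the first assertion.

*Their class has few internal disputes.* Work on $\mathcal G$ and fix $k$. Put
$$C=C_k(i),\qquad C^+=C_{k+1}(i),\qquad z=\mathbf 1_F,\qquad x=D_kz,\qquad x_0=(D_k\Pi_kz)_i .$$
The coefficients of $\Pi_kz$ in the jury basis have squares summing to at most 1. There are at most $R^2$ of them, so their absolute values sum to at most $R$. Members of $C^+$ have the same grades as $i$, and $Rw=1/R$. Hence
$$e_k:=\sum_{j\in C^+}|x_j-x_0|\le N/R+\|D_k(I-\Pi_k)z\|_1 .$$
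Since $F^*\subseteq C^+$, the triangle inequality gives
$$sN|x_0|\le e_k+\sum_{j\in F}|x_j|,\qquad|\mathbf 1_C^\top x|\le e_k+N|x_0|+\sum_{j\in C\setminus C^+}n_j^k . \tag{8}$$
By symmetry of $D_k$, we have $\mathbf 1_C^\top x=\sum_{j\in F}(D_k\mathbf 1_C)_j$. Since $\mathbf 1_C$ is a jury, it follows that
$$sN\,|(D_k\mathbf 1_C)_i|\le|\mathbf 1_C^\top x|+Nw+\sum_{j\in F\setminus F^*}n_j^k . \tag{9}$$

Sum (8) and (9) over $k$ and take expectations, using the following bounds.

- The terms $e_k$ contribute $O(N\sqrt R)$, by Lemma 1.
- For $j\in F$, the entry $x_j$ involves only faithful transactions, so $\mathbb E|x_j|\le\sqrt{2/m}$.
- The sums over $C\setminus C^+$ and over $F\setminus F^*$ each contribute $O(N)$, by (4).
- Outside $\mathcal G$ we have $|(D_k\mathbf 1_{C_k(i)})_i|\le n_i^k$, and $\mathbb E\sum_kn_i^k\mathbf 1_{\mathcal G^c}=O(1)$ by (4).

We obtain $\mathbb E\sum_k|(D_k\mathbf 1_{C_k(i)})_i|=O(\sqrt R)$. By Lemma 2, the sum of $|d_k(C_k(i),C_k(i))|$ over the rounds in which $i$ is active also has expectation $O(\sqrt R)$.

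By (5), the probability that the class of $i$ ever loses its link to itself is $O(\lambda\sqrt R)=O(R^{-1/4})$. If this does not happen and $\mathcal G$ holds, then $\ell_i\ge|F^*|/N$. The second assertion follows. ∎

PROOF OF LEMMA 5

Lemma 4 applies to $F=H\setminus\{i'\}$, so $i$ stays active with probability $1-O(1/R)$. The inclusion holds in round 1. While $i$ is active, it can first fail only in the following way: some class $C$ is linked to both $C_k(i)$ and $C_k(i')$, the first link is cut, and the second is kept.

By (6), Lemma 2 and $|C|\ge sN$, the probability that this ever occurs is at most
$$\frac{K\lambda}s\Big[O(1)+\mathbb E\sum_k\sum_{C}\big((D_k\mathbf 1_C)_i-\Lambda(D_k\mathbf 1_C)_{i'}\big)^+\Big], \tag{10}$$
where $C$ ranges over the classes linked to both. These classes are determined before the round.

By (A), each $j\in C\setminus\{i,i'\}$ would use the same response against $i$ as against $i'$. By (2), its conditional mean score with $i$ is at most $\Lambda$ times that with $i'$, at every time and in either role. Transactions between $i$ and $i'$ have rate at most $2/N$. Hence the difference in (10) is at most $O(1/N)$ plus the final value of a mean-zero martingale of variance $O(1/m)$.

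Each positive part therefore has expectation $O(m^{-1/2})$. There are at most $R/s$ terms, so (10) is $O(\lambda)$. ∎

PROOF OF LEMMA 6

Let the *record* consist of the log up to $t_0$, the malicious peers' private randomization, and everything they observe up to $t_0$. Let $\mathbb P$ be its law under compliance, and let $\mathbb P^j$ be its law when name $j$ deviates. Condition on the requests and generate the record in chronological order.

The conditional law of the next entry differs between $\mathbb P$ and $\mathbb P^j$ only at transactions of $j$. Such an entry consists of the score and, if the partner is malicious, the partner's instruction and signal. The distribution $\mu$ has full support, and each score has conditional probability at least $1/4$. So every entry that $j$ can produce has conditional probability at least $1/K_1$ under $\mathbb P$, for a constant $K_1\ge1$.

Thus $\Psi_j=d\mathbb P^j/d\mathbb P$ is a product with one factor for each transaction of $j$. Each factor lies in $[0,K_1]$ and has conditional mean 1. The number of requests of $j$ is Poisson with mean at most $2t_0$, so $\mathbb E\Psi_j^4$ is bounded independently of $N$.

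If $j\ne l$ have no common request, their factors occur at different steps, and $\Psi_j\Psi_l$ has conditional mean 1. A common request has probability at most $2t_0/N$. By Cauchy–Schwarz, $\mathbb E\Psi_j\Psi_l\le1+o(1)$.

The likelihood ratio for a uniformly random deviator is $\bar\Psi=|H|^{-1}\sum_{j\in H}\Psi_j$. It has mean 1 and variance $o(1)$, so $\mathbb E|\bar\Psi-1|\to0$. All bounds are uniform as stated. ∎

## APPENDIX C

PROOF OF THEOREM 1

Let $T=Rm$ be the block length, and let $\ell_i^{(b)}$ be the access of $i$ in block $b$. Define
$$W_i=(1-\delta^T)\sum_{b\ge0}\delta^{bT}\ell_i^{(b)}\in[0,1],$$
which is a function of the log.

Within a block, discount weights vary by a factor of at most $\delta^{-T}$, and expected absolute utility per unit time is bounded. For $\nu T\le1$, Lemmas 3–5 therefore give a number $e=O(R^{-1/4}+\nu T)$ such that, for all $i\in H$,
$$|U_i-v\,\mathbb EW_i|\le e, \tag{11}$$
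$$v\,\mathbb EW_i\ge hv-e\quad\text{if all of } H \text{ complies}, \tag{12}$$
$$v\,\mathbb EW_{i'}\le v\,\mathbb EW_i+e\quad\text{if only } i' \text{ deviates}. \tag{13}$$
Choose $R$, and then $\delta_0$, so that $e\le\eta/8$. Neither choice depends on $N$.

Part (1) follows from (11), (12) and $v\ge v^*-\eta/2$. Part (2) follows from (11) and (13).

For part (3), condition on the names of the malicious peers. A given reciprocative peer then has a uniformly random name in $H$. Let $W$ be the average of $W_i$ over $H$. Write $\mathbb E$ for expectation when this peer complies and $\mathbb E'$ for expectation when it deviates.

By (11), complying yields at least $v\,\mathbb EW-e$. By (11) and (13), deviating yields at most $v\,\mathbb E'W+2e$.

Choose a block boundary $t_0$ with $v\delta^{t_0}\le\eta/4$. The blocks after $t_0$ contribute between 0 and $\eta/4$ to $vW$. The earlier contribution is a bounded function of the log up to $t_0$. By Lemma 6, its two expectations differ by at most $\eta/4$ once $N\ge N_1$. The gain from deviating is therefore at most $3e+\eta/2\le\eta$. ∎

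## APPENDIX D

PROOF OF PROPOSITION 2

Let $M\ge N/2$ be the number of malicious peers. Choose $n$ such that, under compliance, the $n$-th request in the network is connected with instruction $S$ with positive probability. The log tells every peer when the $n$-th request is next.

In the attack, malicious peers comply with one exception. A malicious client of request $n$ reverses its report with probability $(N-1)/(2M)$.

Consider a reciprocative server of request $n$. The tracker's history so far is independent of which other names are malicious. Given that history, the client is malicious with probability $M/(N-1)$, so the report is reversed with probability $1/2$. The report is thus a fair coin whether or not the server uploads.

Everyone complies afterwards, so the server's continuation utility does not depend on its action. Refusing this one upload saves $c$ on an event of positive probability. ∎

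PROOF OF PROPOSITION 3

Malicious peers never serve. As clients they report 0, except when the server is also malicious and was instructed $S$. In that case they report 1 with probability $(1-\varepsilon)h/(1-h)\le1$.

The *ancestry* of a request contains that request and, recursively, every request that precedes a member and shares a peer with it. Traced backwards from time $t$, its set of peers is dominated by a pure birth process with rate 2 per peer. For fixed $t$, the ancestry therefore forms a tree on the peers with probability $1-o(1)$.

Condition on the requests. We claim that after any request whose ancestry is a tree, each participant's label is independent of its own type, reciprocative or malicious. We argue by induction, the initial labels being independent of types.

Before the request, the two peers' pairs (label, type) depend on disjoint sets of independent variables. By the induction hypothesis, the two types are then independent of each other and of both labels. They are hence also independent of the connection and the instruction.

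Under $NS$, the report is always 0. Under $S$, condition on the labels and on either one peer's type. If that peer is reciprocative, report 1 has probability $h(1-\varepsilon)$. If it is malicious, the probability is $(1-h)\cdot(1-\varepsilon)h/(1-h)$, which is the same. So each new label is independent of its owner's type, which proves the claim.

At such a request, instruction $S$ gives the reciprocative peers an expected total utility of $h^2\rho-hc$, and any other decision gives 0. Requests arrive at total rate $N-1$. By dominated convergence, those whose ancestry is not a tree contribute $o(N)$ to discounted utility, uniformly over local protocols. Dividing by $hN$ completes the proof. ∎

PROOF OF PROPOSITION 4

Suppose a protocol satisfies part (1). Put $q=c/\rho$ and divide the names into halves $X$ and $Y$. Say that a peer *sabotages* a transaction if it refuses as a server or reports 0 as a client.

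In world 0, $H=Y$. Members of $X$ sabotage all transactions within $X$. In each transaction with $Y$, they independently respond faithfully with probability $q$ and sabotage otherwise.

For $i\in X$, let $x_i$ be the expected number of instructions $S$ with client $i$ and a server in $Y$, weighted by $\nu\delta^t$. Define $y_i$ likewise for server $i$ and a client in $Y$. Let $\bar x$ and $\bar y$ be their averages over $X$. The average utility in $Y$ is at most $(\rho-c)/2+q\rho\bar y-c\bar x$. Since $q\rho=c$, part (1) implies
$$c(\bar x-\bar y)\le\eta. \tag{14}$$

In world $i$, for $i\in X$, the set $H$ consists of $i$ and a random subset of $Y$ that contains each member independently with probability $q$. The other members of $Y$ sabotage transactions with $i$ and are otherwise faithful. The members of $X\setminus\{i\}$ behave as in world 0.

Until $i$ meets some peer twice, the tracker's history has the same law in world $i$ as in world 0. On any fixed horizon, such a repetition has probability $O(1/N)$. Each new partner in $Y$ is reciprocative with probability $q$, and $i$ receives nothing from $X$. The expected utility of $i$ in world $i$ is therefore at most $q\rho x_i-cy_i+o(1)$. By (14), its average over $i\in X$ is at most $\eta+o(1)$.

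In world $i$, however, $h\to q/2>h_0$ in probability. Part (1) thus requires an expected utility of at least $q(\rho-c)/2-\eta-o(1)$. For large $N$, this contradicts $\eta<q(\rho-c)/4$. ∎

## REFERENCES

[1] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, 1992.

[2] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games and Economic Behavior*, 1995.

[3] Y. Zhang and M. van der Schaar, "Peer-to-peer multimedia sharing based on social norms," arXiv preprint, February 2011.

[4] Y. Zhang, J. Park and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272.

[5] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323.

[6] S. Kamvar, M. Schlosser and H. Garcia-Molina, "The EigenTrust algorithm for reputation management in P2P networks," *WWW*, 2003.

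[7] M. Feldman, K. Lai, I. Stoica and J. Chuang, "Robust incentive techniques for peer-to-peer networks," *ACM EC*, 2004.

[8] P. Christiano, "Provably manipulation-resistant reputation systems," *COLT*, 2016; arXiv:1411.1127.

[9] T. Sugaya and A. Wolitzky, "A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information," *American Economic Review*, 2020.

[10] T. Sugaya and A. Wolitzky, "Communication and community enforcement," *Journal of Political Economy*, 2021.

[11] A. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin and C. Porth, "BAR fault tolerance for cooperative services," *SOSP*, 2005.

[12] I. Abraham, D. Dolev, R. Gonen and J. Halpern, "Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation," *PODC*, 2006.

[13] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, 1985.

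[14] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, 2012.

[15] D. Fudenberg, D. Levine and W. Pesendorfer, "When are nonanonymous players negligible?" *Journal of Economic Theory*, 1998.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[17] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[18] R.-D. Buhai, Y. Hua, D. Steurer and A. Vári-Kakas, "Finding colorings in one-sided expanders," arXiv:2508.02825.

[19] C. M. Le, E. Levina and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, 2017; arXiv:1506.00669.
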